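\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{A Converse to Wilks' Beta Law: Characterizing Multivariate Normality by the Mahalanobis Distance across Sample Sizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $m$-variate normal sample of size $n$, the squared Mahalanobis distance of one observation has a scaled beta distribution with a chi-square limit. Many plots and tests of normality check only this distribution, although its limit is shared by nonnormal populations. We prove two converses. First, if the beta law holds for infinitely many $n$, then the population is normal. No density, symmetry or moment condition is assumed. Second, if the squared population distance is chi-square, then finitely many sample sizes suffice: it is enough to have the beta law for $k<n\le 5(m+1)k$, for any one $k\ge 2200(m+1)^5$. The first result extends to nondegenerate elliptical laws determined by their moments. The second extends, for $k$ large enough, to elliptical laws with a bounded density and finite variance. For nonnormal populations with a chi-square distance and a Schwartz density, the exact order of the departure from the beta law is found. As an application, a Dirichlet process test that uses Mahalanobis distances within blocks, and a relative belief ratio at a shrinking resolution, is shown to be consistent under normality and against every alternative.

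\vspace{9pt}\noindent\textsc{Keywords:} Characterization, Dirichlet process, Elliptical distributions, Mahalanobis distance, Multivariate normality, Relative belief inferences.
\end{abstract}

\section{Introduction}

Much of multivariate analysis is exact only for normal data, and normality in $\R^m$ is hard to inspect directly. A common remedy is to replace each observation by its Mahalanobis distance from the sample mean and to examine the distribution of this one number. The problem considered here is whether that distribution can determine that the population is normal.

The reduction has a long history. Wilks \cite{Wilks} showed that the squared sample distance has a scaled beta distribution under normality. Healy \cite{Healy} plotted the distances against chi-square quantiles. Gnanadesikan and Kettenring \cite{GK} and Small \cite{Small} discussed plots and the exact beta law. Koziol \cite{Koziol} studied tests based on the empirical process of the distances. Ebner and Henze \cite{EH} reviewed tests of multivariate normality, and stressed that general consistency cannot be expected from a functional that fails to characterize the normal family. On the Bayesian side, Tokdar and Martin \cite{TM} used Dirichlet process mixtures as alternatives. Al-Labadi, Fazeli Asl and Saberi \cite{AFS} placed a Dirichlet process prior on the law of the squared sample distance and applied the relative belief method of Al-Labadi and Evans \cite{AE}. They treated normality as equivalent to this law being approximately chi-square. As a statement about the limiting law, the equivalence is false, since that law carries no information about directions.

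The closest characterizations known to us use more information or more assumptions. For $m=1$, normality is characterized by the uniform distribution of the whole vector of studentized residuals of a sufficiently large sample; see Zinger and Linnik \cite{ZL}. Bondesson \cite{Bondesson} studied the converse problem for the univariate Student statistic over unboundedly many sample sizes. Vexler \cite{Vexler} characterized multivariate normality through the population quadratic form, under structural conditions such as infinite divisibility.

In this paper, the equivalence sought in \cite{AFS} is shown to hold for the exact law. An arbitrary population on $\R^m$ is normal as soon as one sample distance has the beta law at infinitely many sample sizes (Corollary \ref{cor:wilks}). If the squared population distance is chi-square, a finite range of sample sizes depending only on $m$ is enough (Theorem \ref{thm:finite}). The reason is that a sample distance does see directions, through the errors in the sample mean and covariance matrix. The linear effect of a purely directional departure from normality vanishes by symmetry. We find test functions for which the quadratic effect has a definite sign. The results give an exact reduction of multivariate normality to a simple univariate hypothesis, and hence a version of the test of \cite{AFS} that is consistent against all alternatives.

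Section 2 collects the required facts about the Mahalanobis distance. The two characterizations are established in Section 3. Section 4 describes the test, Section 5 gives examples that mark the limits of the results, and Section 6 concludes. The longer proofs are placed in the appendices.

\section{Mahalanobis distance}

\subsection{Sample and population distances}

Let $Y_1,Y_2,\ldots$ be i.i.d.\ from a distribution $F$ on $\R^m$, $m\ge1$. Let $\overline Y_n$ and $S_n$ be the mean and the covariance matrix, with divisor $n-1$, of the first $n$ observations. For $n\ge m+2$, put
\[
B_n=\frac{n}{(n-1)^2}\,(Y_n-\overline Y_n)^TS_n^{-1}(Y_n-\overline Y_n)\in[0,1],
\]
with $B_n=1$ if $S_n$ is singular. This statistic is invariant under nonsingular affine maps. Throughout, ``normal'' means normal with a nonsingular covariance matrix. If $F$ is normal, then \cite{Wilks}
\begin{equation}\label{beta}
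B_n\sim\mathrm{beta}\Big(\frac m2,\frac{n-m-1}{2}\Big).
\end{equation}
Let $K_n(F,G)$ be the Kolmogorov distance between the laws of $B_n$ under $F$ and under $G$.

It is convenient to use homogeneous coordinates. Write $x=(1,y^T)^T$ for $y\in\R^m$, and likewise $x'$ for $y'$ and $X_i$ for $Y_i$. Define
\[
W_n=\sum_{i=1}^nX_iX_i^T,\qquad M_n=W_n/n,\qquad q_n=X_{n+1}^TW_n^{-1}X_{n+1},
\]
with $q_n=\infty$ if $W_n$ is singular. The usual formula for the leverage of an observation gives
\begin{equation}\label{Bq}
1-B_{n+1}=\frac{n+1}{n}\cdot\frac1{1+q_n}.
\end{equation}
Thus the laws of $B_{n+1}$ and $q_n$ determine each other, and $K_{n+1}$ is also the Kolmogorov distance for $q_n$.

Call $F$ \emph{regular} if it has a finite nonsingular covariance matrix $\Sigma$. In that case the squared population distance is $R_F^2=(Y_1-EY_1)^T\Sigma^{-1}(Y_1-EY_1)$, and the law of large numbers shows that $nq_n$ converges in distribution to $1+R_F^2$. The next lemma removes the need to assume regularity.

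\begin{lemma}\label{lem:limit}
Let $G$ be regular and let $F$ be arbitrary. If $\liminf_nK_n(F,G)=0$, then $F$ is regular and $R_F^2\overset d=R_G^2$.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Rotation average}

Call $F$ \emph{standardized} if it has mean $0$ and covariance matrix $I$, so that $EX_1X_1^T=I$. Let $\overline F$ be the law of $OY_1$, where $O$ is independent of $Y_1$ and uniform on the orthogonal group. A law is \emph{elliptical} if it is a nonsingular affine image of an orthogonally invariant law.

Suppose that $F$ and $G$ are regular, $G$ is elliptical and $R_F^2\overset d=R_G^2$. After applying affine maps, we may assume that
\begin{equation}\label{setting}
F\text{ is standardized},\qquad G=\overline F,\qquad \nu=F-G.
\end{equation}
The aim is then to prove that $\nu=0$. We shall repeatedly use the fact that
\begin{equation}\label{radial}
\int\varphi\,d\nu=0\quad\text{for every integrable, orthogonally invariant function }\varphi .
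\end{equation}

\section{Characterizing multivariate normality}

\subsection{Infinitely many sample sizes}

The following lemma finds the first term at which the laws of the distance under $F$ and $\overline F$ can differ. Its proof uses the standard cumulant expansion of a smooth function of a sample mean. First-order expansions of this kind are well known for Hotelling's statistic; see Fujikoshi \cite{Fujikoshi}. A \emph{Schwartz density} is a smooth density that decays, together with all its derivatives, faster than any power.

\begin{lemma}\label{lem:expansion}
Assume \eqref{setting}, with all moments of $F$ finite. Suppose that $\nu$ has a nonzero moment. Let $h\ge3$ be the lowest order of such a moment, and put $\ell=\lceil h/2\rceil$.
\begin{enumerate}
\item[$i.$] If $g$ is smooth with compact support in $[0,\infty)$ and $g(\infty)=0$, then
\[
E_F\,g(nq_n)-E_G\,g(nq_n)=c(g)\,n^{1-\ell}+O(n^{-\ell}),
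\]
where
\[
c(g)=(-1)^\ell\sum_{j=1}^{\ell}\binom{\ell-1}{j-1}\iint\frac{g^{(j)}(|x|^2)}{j!}\,(x^Tx')^{2j}\,|x'|^{2(\ell-j)}\,\nu(dy)\,\nu(dy').
\]
\item[$ii.$] If $F$ has a Schwartz density, then $E_F\,g(nq_n)-E_G\,g(nq_n)=O(n^{1-\ell})$ uniformly over measurable $g$ with $|g|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{thm:infinite}
Let $G$ be a regular elliptical law that is determined by its moments. Let $F$ be any law on $\R^m$ that is not a nonsingular affine image of $G$.
\begin{enumerate}
\item[$i.$] If $F$ is not regular, or if $R_F^2$ and $R_G^2$ have different laws, then $\liminf_nK_n(F,G)>0$.
\item[$ii.$] Otherwise, there is a lowest order $h\ge3$ at which the moments of the standardized versions of $F$ and $G$ differ, and
\[
\liminf_{n\to\infty}\,n^{\lceil h/2\rceil-1}K_n(F,G)>0 .
\]
If, in addition, $F$ has a Schwartz density, then the Kolmogorov and total variation distances between the two laws of $B_n$ are both of exact order $n^{1-\lceil h/2\rceil}$.
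\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{lem:limit}. For (ii), assume \eqref{setting}. The law of $|Y_1|$ is the same under $F$ and $G$, so $F$ has all moments. Since $F\ne G$ and $G$ is determined by its moments, $h$ exists. Put $\ell=\lceil h/2\rceil$. For $g_*(u)=u^\ell$, the formula for $c$ becomes a sum of squares:
\[
(-1)^\ell c(g_*)=\sum_{j=1}^{\ell}\binom{\ell}{j}\binom{\ell-1}{j-1}\Big\|\int|x|^{2(\ell-j)}x^{\otimes2j}\,\nu(dy)\Big\|^2 .
\]
The first coordinate of $x$ is $1$, so the entries of $\int x^{\otimes2\ell}d\nu$ include every moment of $\nu$ of order at most $2\ell$. Hence the term $j=\ell$ is positive.

Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put $g_L(u)=u^\ell\chi(u/L)$. Then $|g_L^{(j)}(u)|\le Cu^{\ell-j}$ for $j\le\ell$, uniformly in $L$. By dominated convergence, $c(g_L)\to c(g_*)\neq0$. Fix $L$ with $c(g_L)\ne0$. Since
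\[
|E_F\,g_L(nq_n)-E_G\,g_L(nq_n)|\le K_{n+1}(F,G)\int_0^\infty|g_L'(u)|\,du,
\]
the lower bound follows from part (i) of Lemma \ref{lem:expansion}. The upper bound is part (ii) of that lemma.
\end{proof}

\begin{corollary}\label{cor:wilks}
A distribution on $\R^m$ is normal if and only if \eqref{beta} holds for infinitely many $n$.
\end{corollary}

\begin{proof}
Necessity is Wilks' theorem. The law $G=N_m(0,I)$ is determined by its moments. So, if $F$ is not normal, Theorem \ref{thm:infinite} gives $K_n(F,G)>0$ for all large $n$.
\end{proof}

By \eqref{Bq}, the corollary can also be read in terms of prediction. The normal-theory prediction ellipsoids have their nominal coverage at all levels, for infinitely many sample sizes, only when the population is normal.

\subsection{Finitely many sample sizes}

In Theorem \ref{thm:infinite}, the sample size at which a population is exposed depends on that population, and $h$ may be arbitrarily large. The next theorem gives one finite range of sample sizes that works for all populations with the right limiting law.

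\begin{theorem}\label{thm:finite}
Let $G$ be elliptical with a bounded density and finite second moments. There is an integer $k_0$, depending only on $G$, with the following property. Let $k\ge k_0$, and let $F$ be any regular law such that $R_F^2\overset d=R_G^2$ and
\[
K_n(F,G)=0\qquad\text{for }k<n\le5(m+1)k .
\]
Then $F$ is a nonsingular affine image of $G$. For normal $G$ one may take $k_0=2200(m+1)^5$.
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

The theorem covers, for instance, the multivariate $t$ laws with more than two degrees of freedom. Its proof uses exact inequalities in place of an expansion. In the setting \eqref{setting}, define for a positive definite matrix $A$ of order $m+1$
\[
Q(A)=-\iint\log\det(A+xx^T+x'x'^T)\,\nu(dy)\,\nu(dy').
\]
Also put $\omega(q)=q^2/(1+q)$, which is convex and increasing on $[0,\infty)$.

\begin{lemma}\label{lem:Q}
Assume \eqref{setting} and let $A$ be positive definite.
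\begin{enumerate}
\item[$i.$] $Q(A)\ge0$, with equality only if $\nu=0$.
\item[$ii.$] If $A\preceq A'$, then $Q(A')/\sqrt{\det A'}\le Q(A)/\sqrt{\det A}$.
\item[$iii.$] For $z\in\R^{m+1}$, the function $f(s)=Q(A+szz^T)$ satisfies
\[
f(1)-f(0)-f'(0)\ge-13\,\omega(z^TA^{-1}z)\,Q(A).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}\label{lem:Omega}
Let $G$ be standardized with a bounded density. Put $\Omega_k=E_G\,\omega(|X_0|^2q_k)$, where $X_0$ comes from a further independent observation. Then
\begin{equation}\label{k0}
E_G\,q_k<\infty\quad\text{and}\quad120(m+1)k\,\Omega_k<1
\end{equation}
for all large $k$. For $G=N_m(0,I)$, this holds whenever $k\ge2200(m+1)^5$.
\end{lemma}

\begin{proof}
See Appendix D.
\end{proof}

These lemmas are used as follows. Part (i) of Lemma \ref{lem:Q} makes $E_F\log\det W_n$ concave in $F$. Consequently, the deficit
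\[
\Delta_n=E_G\log\det W_n-E_F\log\det W_n
\]
is positive unless $F=G$. The law of $B_{n+1}$ determines both $E\log(\det W_{n+1}/\det W_n)$ and $E\tr W_n^{-1}$. Under the hypotheses of Theorem \ref{thm:finite}, the deficit is therefore constant over a range of $n$, and $E\tr W_n^{-1}$ is the same under $F$ and $G$ on that range. Parts (ii) and (iii) show that a positive deficit cannot behave in this way.

The concavity argument is of the same type as the interpolation of Franz and Leone \cite{FL}, in which a logarithm is also expanded into terms of one sign. A related concavity property for powers of determinants is due to Anari et al.\ \cite{ALOV}. The link between leverages and $E\tr W_n^{-1}$ was used by Mourtada \cite{Mourtada} for least squares.

\section{Bayesian nonparametric test}

Corollary \ref{cor:wilks} allows the approach of \cite{AFS} to be applied to variables that are exactly i.i.d., and whose null law is equivalent to normality. Let $\beta_j$ be the cdf in \eqref{beta} for $n=j$, and put $\pi_j=2^{m+1-j}$ for $j\ge m+2$. Let $H$ be the uniform law on $[0,1]$. The Anderson--Darling distance from a cdf $P$ to $H$ is
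\[
d_{AD}(P)=\int_0^1\frac{(P(t)-t)^2}{t(1-t)}\,dt .
\]
Let $\Pi$ denote the Dirichlet process prior $DP(a,H)$, with $a>0$ fixed.

\medskip
\noindent\textbf{Algorithm A} (\emph{Relative belief test from Mahalanobis distances in blocks}):
\begin{enumerate}
\item Independently of the data, draw i.i.d.\ sizes $n_1,n_2,\ldots$ from $(\pi_j)$. Cut the data into consecutive blocks of these sizes, and let $r$ be the number of complete blocks.
\item Compute the statistic $B_{n_b}$ from block $b$ alone, call it $B^{(b)}$, and put
\[
U_b=\sum_{m+2\le j<n_b}\pi_j+\pi_{n_b}\,\beta_{n_b}(B^{(b)}).
\]
\item Form the posterior $DP(a+r,H_r)$, where $H_r=(aH+\sum_{b\le r}\delta_{U_b})/(a+r)$.
\item For a chosen resolution $\eta_r>0$, report the relative belief ratio
\[
RB_r=\frac{\Pi(d_{AD}(P)\le\eta_r\mid U_1,\ldots,U_r)}{\Pi(d_{AD}(P)\le\eta_r)} .
\]
\end{enumerate}
A value above $1$ is evidence for normality, and a value below $1$ is evidence against it.

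\begin{theorem}\label{thm:test}
Let $F$ be any distribution on $\R^m$.
\begin{enumerate}
\item[$i.$] The variables $U_1,U_2,\ldots$ are i.i.d. They are uniform if and only if $F$ is normal.
\item[$ii.$] Suppose that $\eta_r\to0$ and $r\eta_r/\log^2r\to\infty$. As $r\to\infty$, almost surely, $RB_r\to\infty$ if $F$ is normal and $RB_r\to0$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix F.
\end{proof}

The shrinking resolution removes the restriction in Proposition 6 of \cite{AE} to alternatives lying beyond a fixed prior quantile of the distance.

\section{Examples}

\subsection{Populations with a chi-square distance}

Let $m\ge2$ and $h\ge3$, and let $\phi$ be the $N_m(0,I)$ density. For small $\varepsilon>0$,
\[
\phi(y)\big\{1+\varepsilon\,e^{-|y|^2}\operatorname{Re}(y_1+iy_2)^h\big\}
\]
is a positive Schwartz density. The polynomial $\operatorname{Re}(y_1+iy_2)^h$ is harmonic and homogeneous. On every sphere about the origin it is therefore orthogonal to all polynomials of lower degree. Hence this population is standardized, its squared distance is exactly $\chi^2_m$, and its moments first differ from the normal ones at order $h$.

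The empirical distribution of the $n$ squared sample distances converges to $\chi^2_m$, just as it does for normal data. Nevertheless, by Theorem \ref{thm:infinite}, the law of $B_n$ departs from \eqref{beta} at the exact order $n^{1-\lceil h/2\rceil}$. Since $h$ is arbitrary, equality in Corollary \ref{cor:wilks} cannot be relaxed to an error $O(n^{-s})$ for any fixed $s$.

\subsection{Nonelliptical populations}

Ellipticity of $G$ cannot simply be dropped from Theorem \ref{thm:infinite}. Let $\xi$ be a symmetric random sign, and let $Z$ be an independent exponential variable. Consider the laws of $(\xi,Z)$ and $(\xi,\xi Z)$ on $\R^2$. Both are regular and determined by their moments. Since $(1,\xi,\xi Z)=\xi\,(\xi,1,Z)$, they give the same $q_n$, and hence the same $B_n$, for every $n$. They are not affinely equivalent, because the first is supported by two half-lines with the same direction and the second by two half-lines with opposite directions.

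\section{Conclusion}

The beta law of a single Mahalanobis distance characterizes multivariate normality when it holds at infinitely many sample sizes. It also does so when it holds on an explicit finite range of sizes and the squared population distance is chi-square. The reduction of normality to a univariate problem is therefore valid, provided that the exact law is used across sample sizes. We have not settled whether finitely many sizes suffice in general without the condition on the population distance, or whether one size suffices with it. The value of $k_0$ has not been optimized. Algorithm A uses only one distance per block, and no claim is made about its efficiency.

\begin{appendices}

\section{Proof of Lemma \ref{lem:limit}}

Under $F$, along a subsequence, $nq_n$ converges in distribution to $1+R_G^2$, which has mean $m+1$. In particular, $F$ is not concentrated on a hyperplane, since otherwise $q_n=\infty$. Thus
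\[
M^{(c)}=E_F\big[X_1X_1^T1\{|X_1|\le c\}\big]
\]
is positive definite for large $c$. As $c\to\infty$, its inverse decreases to a matrix $A\succeq0$.

Let $X_0$ be an independent copy of $X_1$. Then $nq_n$ has the law of $X_0^TM_n^{-1}X_0$. Discarding the terms of $M_n$ with $|X_i|>c$, applying the strong law and letting $c\to\infty$ gives
\[
\limsup_nX_0^TM_n^{-1}X_0\le X_0^TAX_0\quad\text{a.s.}
\]
By the reverse Fatou lemma, $E\min(1+R_G^2,b)\le E\,X_0^TAX_0$ for every $b$. Therefore
\[
m+1\le E\,X_0^TAX_0=\lim_{c\to\infty}\tr(AM^{(c)})\le\operatorname{rank}A .
\]
The last step holds because $A\preceq(M^{(c)})^{-1}$ places the eigenvalues of $AM^{(c)}$ in $[0,1]$. Hence $A$ is nonsingular and $M^{(c)}\preceq A^{-1}$ for all $c$. So $F$ is regular, and the limit in distribution of $nq_n$ is also $1+R_F^2$.

\section{Proof of Lemma \ref{lem:expansion}}

Let $\|\cdot\|$ be the Frobenius norm, and let $[t^\ell]$ denote the $\ell$-th Taylor coefficient at $t=0$. Let $\Psi$ be a bounded measurable function of a symmetric matrix that is $C^{2\ell}$ on the ball $\|M-I\|\le1/2$. We first show that
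\begin{equation}\label{cumulant}
E_F\Psi(M_n)-E_G\Psi(M_n)=n^{1-\ell}\int[t^\ell]\,\Psi(I+tx'x'^T)\,\nu(dy')+O(n^{-\ell}).
\end{equation}
The constant depends on $\Psi$ only through $\sup|\Psi|$ and bounds for its derivatives on the ball.

Under either law, $M_n-I$ has mean zero. For $j\ge2$, its cumulant tensor of order $j$ is $n^{1-j}$ times that of $X_1X_1^T$. A moment of $M_n-I$ is therefore a sum over partitions without singletons, in which a partition with block sizes $j_1,\ldots,j_s$ carries the factor $n^{-\sum(j_i-1)}$. In particular, $E\|M_n-I\|^{2\ell}=O(n^{-\ell})$. The difference between $\Psi$ and its Taylor polynomial of degree $2\ell-1$ at $I$ is at most $C\|M-I\|^{2\ell}$ for all $M$. Thus $\Psi$ may be replaced by that polynomial.

Since $2(\ell-1)<h$, the moments of $X_1X_1^T$ of order less than $\ell$ agree under $F$ and $G$. So do its cumulants of those orders, while the cumulants of order $\ell$ differ by $\int(xx^T)^{\otimes\ell}d\nu$. Only partitions with a block of size at least $\ell$ contribute to the difference in \eqref{cumulant}. All of them have $\sum(j_i-1)\ge\ell$, except the partition made of one block of size $\ell$. That partition gives the main term, and \eqref{cumulant} follows.

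Now let $\Psi(M)=\int g(x^TM^{-1}x)\,F(dy)$ for positive definite $M$, and $\Psi(M)=g(\infty)$ otherwise. Then $E_F\Psi(M_n)=E_F\,g(nq_n)$. The function $y\mapsto E_G\,g(x^TM_n^{-1}x)$ is orthogonally invariant. Hence, by \eqref{radial}, $E_G\Psi(M_n)=E_G\,g(nq_n)$.

To prove (i), note that $\Psi$ is smooth on the ball and that
\[
x^T(I+tx'x'^T)^{-1}x=|x|^2-\frac{t\,(x^Tx')^2}{1+t|x'|^2}.
\]
It follows that $[t^\ell]\,\Psi(I+tx'x'^T)=\int\gamma(y,y')\,F(dy)$, where
\[
\gamma(y,y')=(-1)^\ell\sum_{j=1}^\ell\binom{\ell-1}{j-1}\frac{g^{(j)}(|x|^2)}{j!}\,(x^Tx')^{2j}|x'|^{2(\ell-j)} .
\]
The function $y'\mapsto\int\gamma(y,y')\,G(dy)$ is orthogonally invariant. By \eqref{radial}, $F$ may be replaced by $\nu$ in $\iint\gamma(y,y')F(dy)\nu(dy')$. This gives $c(g)$.

To prove (ii), note that the upper left entry of $M_n$ is always $1$. We may thus redefine $\Psi(M)$ by first resetting that entry of $M$ to $1$. On the ball, the resulting matrix has the form
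\[
\begin{pmatrix}1&b^T\\ b&V+bb^T\end{pmatrix},
\]
where $b$ and the positive definite matrix $V$ are smooth functions of $M$ that range over compact sets. If $\psi$ is the density of $F$, then
\[
\Psi(M)=\int g(1+|u|^2)\,\psi(b+V^{1/2}u)\det V^{1/2}\,du .
\]
Since $\psi$ is a Schwartz function, the derivatives of $\Psi$ on the ball are bounded uniformly over $|g|\le1$. The claim now follows from \eqref{cumulant}.

\section{Proof of Lemma \ref{lem:Q}}

Put
\[
v=\frac{A^{-1/2}x}{\sqrt{1+x^TA^{-1}x}},
\]
define $v'$ from $x'$ in the same way, and let $\rho=v^Tv'$. Then $|v|<1$, the function $-\log(1-|v|^2)=\log(1+x^TA^{-1}x)$ is $|\nu|$-integrable, and
\[
\det(A+xx^T+x'x'^T)=\det A\,(1+x^TA^{-1}x)(1+x'^TA^{-1}x')(1-\rho^2).
\]
Since $\nu$ has total mass zero,
\[
Q(A)=-\iint\log(1-\rho^2)\,d\nu\,d\nu=\sum_{j\ge1}\frac1j\Big\|\int v^{\otimes2j}\,d\nu\Big\|^2\ge0 .
\]
If $Q(A)=0$, the image of $\nu$ under $y\mapsto vv^T$ has bounded support and zero moments, so it vanishes. The point $y$ is recovered from $A^{1/2}vv^TA^{1/2}$ by dividing the first column by its first entry. Hence $\nu=0$. This proves (i).

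For (ii) and (iii), let $z\ne0$ and $q=z^TA^{-1}z$. The main step is to prove that
\begin{equation}\label{derivs}
f'(0)\le\tfrac12\,q\,Q(A),\qquad f''(0)\ge-5\,q^2\,Q(A).
\end{equation}

\emph{Step 1: formulas for the derivatives.} Choose orthonormal coordinates for $v$ in which $A^{-1/2}z$ points along the first axis. Let $\mu$ be the image of $\nu$ under $y\mapsto v$, symmetrized under $v\mapsto-v$. For a kernel $\kappa$ and a signed measure $\lambda$, write $\langle\kappa\rangle_\lambda=\iint\kappa\,d\lambda\,d\lambda$, omitting the subscript when $\lambda=\mu$. Define
\[
\Lambda=-\log(1-\rho),\qquad\delta=v_1-v_1',\qquad\sigma=v_1+v_1',\qquad
T=\frac{\delta^2}{1-\rho},\qquad\widetilde T=\frac{\sigma^2}{1+\rho}.
\]
Both $T$ and $\widetilde T$ lie in $[0,2]$, and the map $v'\mapsto-v'$ exchanges them. Also,
\[
Q(A)=2\langle\Lambda\rangle,\qquad\langle\Lambda\rangle=\sum_{j\ge2}\frac{\langle\rho^j\rangle}{j},\qquad\langle\rho^j\rangle\ge0,\qquad\langle1\rangle=\langle\rho\rangle=\langle\delta^2\rangle=0 .
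\]
The Woodbury formula gives
\[
z^T(A+xx^T+x'x'^T)^{-1}z=q\kappa,\qquad
\kappa=1-(v_1,v_1')\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}^{-1}\begin{pmatrix}v_1\\ v_1'\end{pmatrix}=1-\frac{T+\widetilde T}2 .
\]
This kernel is bounded and even in each variable. Differentiating under the integral sign gives
\[
f'(0)=-q\langle\kappa\rangle=q\langle T\rangle,\qquad
f''(0)=q^2\langle\kappa^2\rangle=q^2\Big(-2\langle T\rangle+\tfrac12\langle T^2\rangle+\tfrac12\langle T\widetilde T\rangle\Big).
\]
Since $T\widetilde T=\frac12(\sigma^2T+\delta^2\widetilde T)$, symmetry gives $\langle T\widetilde T\rangle=\langle\sigma^2T\rangle$. Put $\rho_\perp=\rho-v_1v_1'$. From $\sigma^2=\delta^2+4\rho-4\rho_\perp$ and $\rho T=T-\delta^2$, we obtain
\begin{equation}\label{kappa2}
\langle\kappa^2\rangle=\tfrac12\langle T^2\rangle+\tfrac12\langle\delta^2T\rangle-2\langle\rho_\perp T\rangle .
\end{equation}

\emph{Step 2: two positive semidefinite kernels.} For $p>0$, put
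\[
e_p=e^{-p(1-\rho)}=e^{-p(1-|v|^2)/2}\,e^{-p(1-|v'|^2)/2}\,e^{-p|v-v'|^2/2}.
\]
If $\xi$ is a standard normal vector in $\R^{m+1}$, then
\begin{align*}
E\big[\xi_1^2\,e^{i\sqrt p\,\xi^T(v-v')}\big]&=(1-p\delta^2)\,e^{-p|v-v'|^2/2},\\
E\big[(\xi_1^2-3)^2\,e^{i\sqrt p\,\xi^T(v-v')}\big]&=(6+p^2\delta^4)\,e^{-p|v-v'|^2/2}.
\end{align*}
Hence $(1-p\delta^2)e_p$ and $(6+p^2\delta^4)e_p$ are positive semidefinite kernels. Moreover,
\[
\int_0^\infty(e_p-e^{-p})\frac{dp}p=\Lambda,\qquad\int_0^\infty\delta^2e_p\,dp=T,\qquad\int_0^\infty p\,\delta^4e_p\,dp=T^2 .
\]
Each integrand has a constant sign in $p$, and $\Lambda$ is integrable for $|\mu|\times|\mu|$, so Fubini's theorem applies. For any signed measure $\lambda$ with total mass zero and $|\lambda|\le|\mu|$, integrating the two quadratic forms against $dp/p$ gives
\begin{equation}\label{twobounds}
\langle T\rangle_\lambda\le\langle\Lambda\rangle_\lambda,\qquad\langle T^2\rangle_\lambda\ge-6\langle\Lambda\rangle_\lambda .
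\end{equation}
Taking $\lambda=\mu$ proves the first inequality in \eqref{derivs}.

\emph{Step 3: the remaining terms of \eqref{kappa2}.} By the second kernel of Step 2 and the power series of $e^{p\rho}$,
\[
\langle\delta^2T\rangle=\int_0^\infty\langle\delta^4e_p\rangle\,dp\ge-6\int_0^\infty\frac{\langle e_p\rangle}{p^2}\,dp=-6\sum_{j\ge2}\frac{\langle\rho^j\rangle}{j(j-1)}\ge-6\langle\Lambda\rangle .
\]
Each measure $\lambda_i(dv)=v_i\,\mu(dv)$ has total mass zero, because $\mu$ is symmetric. Also $\langle\Lambda\rangle_{\lambda_1}\ge0$. Thus \eqref{twobounds} gives
\[
\langle\rho_\perp T\rangle=\sum_{i\ge2}\langle T\rangle_{\lambda_i}\le\sum_{i\ge1}\langle\Lambda\rangle_{\lambda_i}=\langle\rho\Lambda\rangle=\sum_{j\ge2}\frac{\langle\rho^j\rangle}{j-1}\le2\langle\Lambda\rangle .
\]
Substituting in \eqref{kappa2} yields $\langle\kappa^2\rangle\ge-10\langle\Lambda\rangle=-5Q(A)$, which completes \eqref{derivs}.

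\emph{Step 4: integration.} Apply \eqref{derivs} at $A+szz^T$, where $q$ becomes $q/(1+sq)$. The first inequality gives $f(s)\le f(0)\sqrt{1+sq}$. Since $\det(A+zz^T)=(1+q)\det A$, this proves (ii) for increments of rank one, and hence in general. The second inequality then gives
\begin{align*}
f(1)-f(0)-f'(0)&\ge-5Q(A)\int_0^1\frac{(1-s)\,q^2}{(1+sq)^{3/2}}\,ds\\
&\ge-5Q(A)\min(q^2/2,\,2q)\ \ge\ -\tfrac{25}2\,\omega(q)\,Q(A).
\end{align*}
This proves (iii).

\section{Proof of Lemma \ref{lem:Omega}}

Let $u\in\R^{m+1}$ be a unit vector, and let $L\ge1$ and $s<1/4$. The set $\{y:|y|\le L,\ |u^Tx|\le s\}$ is empty unless the last $m$ coordinates of $u$ have norm at least $1/(4L)$. In that case it lies in a slab of width $8Ls$. Since the density is bounded,
\[
\Pr(|u^TX_1|\le s)\le CL^ms+mL^{-2}.
\]
Choosing $L=s^{-1/(m+2)}$ gives the bound $Cs^{2/(m+2)}$, uniformly in $u$.

Now $\tr W_{m+1}^{-1}$ is the sum of the inverse squared distances from each of $X_1,\ldots,X_{m+1}$ to the span of the others. Hence $\Pr(\tr W_{m+1}^{-1}>t)\le Ct^{-1/(m+2)}$. For $k_1=(m+1)(m+3)$, the variable $\tr W_{k_1}^{-1}$ is at most the minimum of $m+3$ independent copies of $\tr W_{m+1}^{-1}$, so it is integrable. Thus $Eq_k=E\tr W_k^{-1}<\infty$ for $k\ge k_1$.

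For such $k$, we have $M_k=E[M_{k_1}\mid M_k]$. By convexity, $\tr M_k^{-1}\le E[\tr M_{k_1}^{-1}\mid M_k]$, so the variables $\tr M_k^{-1}$ are uniformly integrable. The same holds for
\[
V_k=|X_0|^2\,kq_k\le|X_0|^2\,|X_{k+1}|^2\tr M_k^{-1},
\]
because the three factors on the right are independent. Therefore $k\Omega_k=E[V_k^2/(k+V_k)]\to0$.

For $G=N_m(0,I)$, equations \eqref{beta} and \eqref{Bq} show that $kq_k$ is distributed as $1+(k+1)\chi^2_m/\chi^2_{k-m}$, with independent chi-square variables. For $k\ge2m+9$,
\[
\{E(kq_k)^2\}^{1/2}\le1+\frac{(k+1)\sqrt{m(m+2)}}{k-m-4}\le3(m+1).
\]
Also $E|X_0|^4=(m+1)^2+2m\le2(m+1)^2$. Hence $k\Omega_k\le EV_k^2/k\le18(m+1)^4/k$, and \eqref{k0} holds for $k>2160(m+1)^5$.

\section{Proof of Theorem \ref{thm:finite}}

Assume \eqref{setting}. Choose $k_0\ge m+1$ so that \eqref{k0} holds for all $k\ge k_0$, as Lemma \ref{lem:Omega} allows. Put $N=4(m+1)k+2$, so that $N+1\le5(m+1)k$.

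\emph{Step 1: consequences of the hypothesis.} By \eqref{Bq}, $q_n$ has the same law under $F$ and $G$ for $k\le n\le N$. Under both laws, $E\tr W_k^{-1}=Eq_k<\infty$. Hence, for every $n\ge k$, the matrix $W_n$ is almost surely nonsingular, and $\tr W_n^{-1}$ and $\log\det W_n$ are integrable. Since $\det W_{n+1}=(1+q_n)\det W_n$ and $Eq_N=E\tr W_N^{-1}$,
\begin{equation}\label{constant}
\Delta_k=\Delta_{k+1}=\cdots=\Delta_{N+1}=:\Delta,\qquad E_F\tr W_N^{-1}=E_G\tr W_N^{-1}.
\end{equation}

\emph{Step 2: interpolation.} For $0\le t\le1$, let $E_t$ denote expectation for i.i.d.\ observations from the standardized law $(1-t)G+tF$. Fix $\varepsilon>0$, write $A_n=\varepsilon I+W_n$, and put
\begin{gather*}
\Delta_n^\varepsilon=E_G\log\det A_n-E_F\log\det A_n,\qquad
\Gamma^\varepsilon=E_F\tr A_N^{-1}-E_G\tr A_N^{-1},\\
\Theta_n=\int_0^1(1-t)\,E_tQ(A_n)\,dt .
\end{gather*}
Both $E_t\log\det A_n$ and $E_t\tr A_n^{-1}$ are polynomials in $t$. Their first derivatives vanish at $t=0$ by \eqref{radial}. Their second derivatives are $n(n-1)$ times the integrals in which two of the observations are integrated against $\nu$. Taylor's formula therefore gives
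\begin{equation}\label{Taylor}
\Delta_n^\varepsilon=n(n-1)\,\Theta_{n-2},\qquad
\Gamma^\varepsilon=-N(N-1)\int_0^1(1-t)\,E_tf'(0)\,dt .
\end{equation}
Here $f(s)=Q(A_{N-2}+sZZ^T)$ with $Z=X_{N-1}$. The second identity uses $E_tZZ^T=I$ and
\[
f'(0)=-\iint Z^T(A_{N-2}+xx^T+x'x'^T)^{-1}Z\,\nu(dy)\,\nu(dy').
\]
Since $f(1)=Q(A_{N-1})$, part (iii) of Lemma \ref{lem:Q} yields
\begin{equation}\label{key}
\Theta_{N-2}-\Theta_{N-1}-\frac{\Gamma^\varepsilon}{N(N-1)}\le13\int_0^1(1-t)\,E_t\big[Q(A_{N-2})\,\omega(Z^TA_{N-2}^{-1}Z)\big]\,dt .
\end{equation}

\emph{Step 3: decoupling.} The two factors on the right of \eqref{key} may both be large when $A=A_{N-2}$ is nearly singular, so we separate them. For a set $J\subset\{1,\ldots,N-2\}$ of size $2k$, put $W_J=\sum_{i\in J}X_iX_i^T$. Then
\[
1\ge\frac{\det(A-W_J)}{\det A}\ge1-\sum_{i\in J}X_i^TA^{-1}X_i .
\]
Since $\sum_{i\le N-2}X_i^TA^{-1}X_i\le m+1$, the average of the right side over $J$ is at least $1-2k(m+1)/(N-2)=1/2$. A number in $[0,1]$ is at most its square root, so part (ii) of Lemma \ref{lem:Q} gives
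\[
Q(A)\le2\binom{N-2}{2k}^{-1}\sum_JQ(A-W_J).
\]
Moreover, $Z^TA^{-1}Z\le Z^TW_J^{-1}Z$, and the pair $(Z,W_J)$ is independent of $A-W_J$. Therefore
\begin{equation}\label{decouple}
E_t\big[Q(A)\,\omega(Z^TA^{-1}Z)\big]\le2\,E_tQ(A_{N-2k-2})\;E_t\,\omega(Z^TW_{2k}^{-1}Z).
\end{equation}

We claim that the last factor is at most $\Omega_k$. Among $2k$ draws from the mixture, at least $k$ come from the same component, $F$ or $G$. Condition on the component labels and keep only $k$ such draws. This can only increase the quadratic form. Next use $Z^TW_k^{-1}Z\le|Z|^2\tr W_k^{-1}$, and note that the law of $|Z|$ does not depend on $t$. Under either component, $\tr W_k^{-1}=E[q_k\mid W_k]$, and $q_k$ has its law under $G$. Jensen's inequality thus gives
\[
E\,\omega(c\tr W_k^{-1})\le E_G\,\omega(c\,q_k)\qquad(c\ge0).
\]
Integrating over $c=|Z|^2$ proves the claim.

\emph{Step 4: the deficit vanishes.} By \eqref{key} and \eqref{decouple},
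\[
\Theta_{N-2}-\Theta_{N-1}-\frac{\Gamma^\varepsilon}{N(N-1)}\le26\,\Omega_k\,\Theta_{N-2k-2}.
\]
Express each $\Theta$ through \eqref{Taylor} and let $\varepsilon\to0$. By dominated convergence and \eqref{constant}, $\Gamma^\varepsilon\to0$ and $\Delta_n^\varepsilon\to\Delta$ for $k\le n\le N+1$. In particular $\Delta\ge0$, and
\[
\frac{2\Delta}{(N+1)N(N-1)}\le\frac{26\,\Omega_k\,\Delta}{(N-2k)(N-2k-1)} .
\]
Since $2k\le(N-2)/4$, the last denominator is at least $\frac9{16}N(N-1)$. Hence
\[
\Delta\le24(N+1)\,\Omega_k\,\Delta\le120(m+1)k\,\Omega_k\,\Delta ,
\]
and \eqref{k0} forces $\Delta=0$.

Finally, $Q\ge0$ implies $E_tQ(A_{N-2})\ge(1-t)^{N-2}E_GQ(A_{N-2})$. By \eqref{Taylor}, this gives $\Delta_N^\varepsilon\ge(N-1)E_GQ(A_{N-2})$. The function $Q$ is continuous on positive definite matrices, so Fatou's lemma yields $E_GQ(W_{N-2})=0$. By part (i) of Lemma \ref{lem:Q}, $\nu=0$.

\section{Proof of Theorem \ref{thm:test}}

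The blocks are i.i.d., and hence so are the $U_b$. Different block sizes are mapped into consecutive intervals of lengths $\pi_j$. Thus $U_1$ is uniform if and only if $\beta_j(B_j)$ is uniform for every $j\ge m+2$. Part (i) follows from \eqref{beta} and Corollary \ref{cor:wilks}.

For (ii), consider first the prior. Since $P$ is almost surely discrete, $\Pi(d_{AD}(P)\le\eta_r)\to0$. To bound this probability from below, divide $[0,1]$ into $L\ge\max(a,3)$ equal cells. Their masses $p_1,\ldots,p_L$ have a Dirichlet density that is at least $\Gamma(a)(a/L)^L$. So the event that $|p_i-1/L|\le L^{-2}$ for all $i<L$ has probability at least $e^{-CL\log L}$. On this event, $\sup_t|P(t)-t|\le2/L$, and the inner cells contribute at most $CL^{-2}\log L$ to $d_{AD}(P)$. Given the masses, $EP(t)^2\le p_1^2Lt$ on the first cell, and a symmetric bound holds on the last. The two end cells therefore contribute at most $CL^{-2}$ with conditional probability at least $1/2$. Taking $L=\lceil r^{2/3}\rceil$ shows that
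\begin{equation}\label{prior}
\Pi(d_{AD}(P)\le\eta_r)\ge e^{-o(r)} .
\end{equation}

Suppose that $F$ is normal, and let $\widehat H_r$ be the empirical cdf of $U_1,\ldots,U_r$. The posterior mean of $d_{AD}(P)$ is at most
\[
d_{AD}(\widehat H_r)+\frac1{a+r+1}\int_0^1\frac{H_r(t)(1-H_r(t))}{t(1-t)}\,dt .
\]
The first term is a nonnegative reverse submartingale with mean $1/r$. By the maximal inequality,
\[
\Pr\Big\{\sup_{r\ge2^j}d_{AD}(\widehat H_r)>j^22^{-j}\Big\}\le j^{-2},
\]
so this term is almost surely $O(r^{-1}\log^2r)$. The integral is at most $2\int|\log(u(1-u))|\,dH_r(u)$, which is almost surely bounded by the strong law. By Markov's inequality, the numerator of $RB_r$ tends to $1$. Hence $RB_r\to\infty$.

Suppose that $F$ is not normal. By (i), there is $t_0\in(0,1)$ such that $H_r(t_0)$ converges almost surely to a limit other than $t_0$. Monotonicity of $P$ gives $d_{AD}(P)\ge|P(t_0)-t_0|^3/3$. Under the posterior, $P(t_0)$ has a beta law with mean $H_r(t_0)$ and parameters summing to $a+r$. A variable $V\sim\mathrm{beta}(\alpha_1,\alpha_2)$ satisfies
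\[
\Pr(|V-EV|\ge s)\le2e^{-2(\alpha_1+\alpha_2+1)s^2};
\]
see Marchal and Arbel \cite{MA}. So, almost surely, the numerator of $RB_r$ is eventually at most $e^{-cr}$ for some $c>0$. Together with \eqref{prior}, this gives $RB_r\to0$.

\end{appendices}

\end{document}
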